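# When Does Chunk Scheduling Matter? An Asymptotically Sharp Heterogeneity Threshold for Live Streaming with Random Contacts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pull-based live streaming among $M\to\infty$ peers. Each peer makes contacts at a fixed rate proportional to its degree and draws a fresh, degree-biased partner each time. Every new chunk is given to a fresh random peer. Let $\mu$ be the slowest contact rate, measured in chunks of playback, and let $H$ be the largest degree divided by the size-biased mean degree.

Suppose $\ln H\le\theta\mu$ with $\theta<1$, and fix $C>(1-\theta)^{-2}$. If $\mu$ is large enough, a buffer $C$ times the minimum needed for a single chunk gives vanishing loss under *every* work-conserving chunk selection, even an adversarial one. This holds from any initial state, after a logarithmic warm-up. No independence between buffer positions is assumed.

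The bound $\theta<1$ is best possible. For $\theta>1$ and large $\mu$, there are two-degree systems in which one selection rule has vanishing loss while another loses a positive fraction of the stream for a polynomially long time, when the weak peers start empty.

## 1 Introduction

In swarming-based live streaming, peers repeatedly contact one another and pull missing video chunks. Much design effort has gone into deciding which chunk to pull. The two basic strategies are *latest deadline first* (LDF) and *earliest deadline first* (EDF). KhudaBukhsh, Rückert, Wulfheide, Hausheer and Koeppl [1] let the strategy vary from peer to peer. They proposed SchedMix, in which peers of high degree play LDF and the others play EDF.

Their report records a disagreement about when this choice matters at all. Liang, Guo and Liu [2] concluded from experiments that scheduling matters only when bandwidth is scarce. The simulations in [1], which use heterogeneous peers, show clear differences even when bandwidth is plentiful. Comparing a few strategies cannot decide the question, since it concerns all strategies and all ways of mixing them.

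This report answers the question for large swarms with random contacts and high contact rates. With $\mu$ and $H$ as in the abstract, the contribution has two parts.

1. **If $\ln H\le\theta\mu$ with $\theta<1$ and $\mu$ is large, scheduling changes the required buffer by a bounded factor** (Results 1 and 2). The peers need only take some missing chunk whenever one is on offer. Their choices may be coordinated by an adversary who sees the entire past. The factor can be brought arbitrarily close to $1$ by making $\theta$ small and $\mu$ large.

2. **If $\ln H\ge\theta\mu$ with $\theta>1$, scheduling can decide whether the stream arrives** (Result 3). The examples have large $\mu$ and two degrees. Their strong peers can sustain the stream among themselves, and their weak peers start empty. If the server feeds only strong peers, both EDF and SchedMix leave the weak peers with almost nothing. If the server picks uniformly, a constructed strategy profile loses a positive fraction of the stream. These failures persist for polynomial buffer lengths and times, while another profile has vanishing loss.

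Section 2 sets up the model. Section 3 treats arbitrary strategies, and Section 4 gives the matching examples. Section 5 draws the game theoretic consequences. Sections 6 and 7 discuss related work and limitations. The lemmas are proved in the Appendix.

## 2 Model

### 2.1 The approach

Buffer probabilities are usually computed from a recursion that treats different buffer positions as independent. We work directly with the finite stochastic system.

The argument starts from a count. A peer downloads each chunk at most once, so at high contact rates most contacts carry nothing. Most peers must then have identical buffers most of the time. A peer who holds just one further chunk has to pass it on to them, whatever the strategy. The main work is to show that an adversary cannot keep the holders of a new chunk supplied with other chunks to send.

### 2.2 The network

Peer $v$ has degree $k_v$ and contact rate $r_v=\varsigma k_v$, where $\varsigma>0$. Put
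$$
\mu=\min_v r_v,\qquad r^*=\max_v r_v,\qquad q_v=\frac{r_v}{\sum_u r_u},\qquad \lambda=\sum_v q_vr_v,\qquad H=\frac{r^*}{\lambda}.
$$
The *mass* of a set $A$ of peers is $q(A)=\sum_{v\in A}q_v$. A homogeneous network has $H=1$, and in general $H\le r^*/\mu$. We keep $\mu$ and $r^*$ fixed as $M\to\infty$, so that $q_v=\Theta(1/M)$.

For each ordered pair $(u,v)$, peer $u$ *contacts* $v$ at the points of an independent Poisson process of rate $r_uq_v=q_ur_v$. Contacts with $u=v$ have no effect. This is the degree-based mean-field network of [1] with finitely many peers. In particular, partners are redrawn at every contact.

### 2.3 The peer-to-peer communication system

Let $n$ be the buffer length. Chunk $c\in\mathbb Z$ is *live* during $[c,c+n)$ and then expires. Its *age* at time $t$ is $t-c$. The buffer $B_u(t)$ is the set of live chunks held by $u$. A peer *plays* $c$ if it holds $c$ just before expiry, and *misses* $c$ otherwise.

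The buffers at time $0$ are arbitrary. The start is *full* if every peer holds every live chunk. At each integer time $c\ge1$, the server gives chunk $c$ to one peer, its *seed*. Seeds are independent draws from a law that gives each peer probability at most $\kappa/M$, with $\kappa$ fixed. The uniform law corresponds to the server of [1] with breakage probability one. Seeds keep downloading like all other peers.

When $u$ contacts $v$ and $B_v\setminus B_u$ is nonempty, the contact is *useful*, and $u$ copies exactly one chunk of that set. A *profile* is any way of making these choices without knowing the future. Formally, the buffers are adapted to a filtration in which future contacts and seeds are independent of the past. Under EDF a peer takes the oldest available chunk, and under LDF the newest.

An event holds *with high probability* (whp) if it fails with probability at most $M^{-b}$ for all large $M$. Here $b>0$, the lower bound on $M$, and all implied constants depend only on the fixed parameters. They do not depend on the profile, the initial buffers, the peer or the chunk.

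We use the standard exponential supermartingale bound. Let $f(t,u,v)$ be bounded and predictable. Given the past at a stopping time $s$, with probability at least $1-e^{-x}$,
$$
\sum_{\text{contacts in }(s,t]}f\;\le\;x+\int_s^t\sum_{u,v}r_uq_v\,(e^{f}-1)\qquad\text{for all }t\ge s. \tag{1}
$$
Functions attached to a contact always refer to the state just before it.

Write $P_c(t)$ for the mass of the holders of $c$. The usual epidemic bound gives our benchmark.

**Result 1.** *Fix $\gamma>0$ and let $n\le(1-\gamma)\lambda^{-1}\ln M$. Under every profile, a given peer plays a given chunk $c\ge1$ with probability $O(M^{-\gamma})$.*

*Proof.* Peer $u$ downloads $c$ at rate at most $r_uP_c$. Hence $\frac{d}{dt}\mathrm E P_c\le\lambda\,\mathrm EP_c$, and $\mathrm EP_c(t)=O(e^{\lambda(t-c)}/M)$. The probability in question is at most $\kappa/M+r^*\int_c^{c+n}\mathrm EP_c=O(e^{\lambda n}/M)$. ∎

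## 3 Analysis of arbitrary strategy profiles

**Result 2.** *Let $0<\theta<1$ and $C>(1-\theta)^{-2}$. There are $\mu_0$ and $L$, depending only on $\theta$ and $C$, with the following property. Suppose*
$$
\mu\ge\mu_0,\qquad \ln H\le\theta\mu,\qquad n=\lceil C\lambda^{-1}\ln M\rceil .
$$
*Then, for every profile and all initial buffers, any given peer plays any given chunk $c\ge Ln$ whp. From a full start, this holds for every $c\ge1$.*

### 3.1 Calm times

Fix $C_0$ with $(1-\theta)^{-2}<C_0<C$. Choose $\varepsilon>0$ and then an integer $L$ such that
$$
\varepsilon\le\tfrac1{16},\qquad \varepsilon^2C\le\tfrac1{30},\qquad 1+136\,\varepsilon C\le C_0(1-\theta)^2,\qquad \theta^{L-1}\le\varepsilon .
$$
The constant $\mu_0$ will be large in terms of these. Put $\eta=\varepsilon^2/H$, so that $r^*\eta=\varepsilon^2\lambda$.

A live chunk is *common* if its holders have mass greater than $1/2$, and *pending* otherwise. Let $U(t)$ be the set of pending chunks. Let $T_c\le c+n$ be the time at which $c$ ceases to be pending, by becoming common or by expiring.

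A peer is *ahead* if it holds a pending chunk, *behind* if it lacks a common chunk, and *level* if it is neither. Define
$$
m(t)=q(\{u\text{ ahead}\}),\qquad g(t)=\sum_{u\text{ behind}}q_ur_u .
$$
A time $t$ is *calm* if $m(t)\le\eta$ and $g(t)\le\varepsilon\mu$. Negative times count as calm. Let $\Phi(s,t)$ be the Lebesgue measure of the calm times in $[s,t]$. At a calm time $t\ge0$,
$$
q(\{u\text{ level}\})\ge\tfrac12,\qquad \sum_{u\text{ level}}q_ur_u\ge\lambda-\varepsilon\mu-r^*\eta\ge(1-2\varepsilon)\lambda . \tag{2}
$$

The proof rests on two lemmas, both under the hypotheses of Result 2. The first says that each chunk disturbs the calm for at most about $\theta$ units of time.

**Lemma 1.** *Let $I\subset[0,\infty)$ be an interval of length at most $(L+1)n$. Let $N(s,t)$ count the chunks that cease to be pending in $(s,t]$. Then whp, for all $s\le t$ in $I$,*
$$
t-s-\Phi(s,t)\le\theta N(s,t)+\varepsilon n .
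$$

The second says that, measured in calm time, a chunk spreads almost as fast as it would alone.

**Lemma 2.** *Let $c\ge n$, or let the start be full and $c\ge1$. Then whp*
$$
\Phi(c,T_c)\le\lambda^{-1}\ln M+133\,\varepsilon n .
$$

### 3.2 Buffer-size requirement

*Proof of Result 2.* Apply Lemma 1 to $[c-Ln,c+n]\cap[0,\infty)$, and Lemma 2 to all positive chunks in $[c-(L-1)n,c]$. These $O(\ln M)$ events hold together whp. Put $V=\lambda^{-1}\ln M+134\varepsilon n$.

Let $s$ be one of these chunks, and let $s\le t\le T_s$. At most $t-s$ chunks are born in $(s,t]$, so $N(s,t)\le|U(s)|-|U(t)|+t-s$. The two lemmas give
$$
(1-\theta)(t-s)\le V+\theta\big(|U(s)|-|U(t)|\big). \tag{3}
$$
If $s$ is the oldest chunk pending at $t$, then $|U(t)|\le t-s+1$, and (3) yields
$$
|U(t)|\le V+1+\theta|U(s)|.
$$

Iterate this $L-1$ times, starting at $t=c$. Each step goes back by less than $n$. After a full start, chunks $s\le0$ are never pending. Thus only chunks covered by Lemma 2 occur. Since $|U|\le n$ always,
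$$
|U(c)|\le\frac{V+1}{1-\theta}+\varepsilon n .
$$
Now use (3) with $s=c$ and $t=T_c$. For large $M$ we obtain, whp,
$$
T_c-c\le\frac{V+1+\varepsilon n}{(1-\theta)^2}\le C_0\lambda^{-1}\ln M. \tag{4}
$$

While $c$ is common and $u$ lacks it, $u$ makes useful contacts at rate at least $\mu/2$. But $u$ can make at most $2n$ useful contacts during $[c,c+n)$, because fewer than $2n$ chunks are live in that period. Apply (1) with $f=-1$ on these contacts. For $h>0$ this gives
$$
\mathrm P(T_c\le c+n-h\text{ and }u\text{ misses }c)\le\exp(2n-0.3\,\mu h). \tag{5}
$$
Take $h=(C-C_0)\lambda^{-1}\ln M$ and require $0.3\mu_0(C-C_0)\ge2C+1$. The right side of (5) is then $O(M^{-1/\lambda})$. Together with (4), this proves the result. ∎

**Corollary 1.** *There is an absolute constant $\mu_*$ with the following property. Consider a homogeneous network with rate $\mu\ge\mu_*$, a full start and $n=\lceil8\mu^{-1}\ln M\rceil$. Under every profile, a given chunk is played by all peers whp.*

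*Proof.* Take $\theta=1/4$, $C_0=2$ and $C=8$ above. Then $h=6\mu^{-1}\ln M$, and (5) is $O(M^{-3/2})$ for $\mu\ge60$. Sum (5) over the peers and use (4). ∎

**Interpretation of Result 2.** No profile works with a buffer much shorter than $\lambda^{-1}\ln M$, and every profile works with one $C$ times as long. In this regime, the factor $C$ bounds the buffer saving available from any mixture of strategies, however elaborate.

## 4 Two-degree systems beyond the threshold

Let *weak* peers have rate $\mu$, and let a fixed fraction $\pi_2\in(0,1)$ of *strong* peers have rate $r>\mu$. Write $a$ for the mass of the strong peers. Then $\lambda=(1-a)\mu+ar$, so $a\le1/H$. The contacts among strong peers form a homogeneous network of rate $ar$.

In a *late start*, the strong buffers are full and the weak buffers are empty.

**Result 3.** *There is an absolute constant $\mu_1$ such that the following holds for two-degree systems with $\mu\ge\mu_1$, $H\ge2$ and a late start. In each part there is $b>0$ for which the claim holds whenever $M$ is large,*
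$$
10\mu^{-1}\ln M\le n\le M^b\qquad\text{and}\qquad1\le c\le M^b .
$$

*(a) Let $ar\ge\mu$, and let seeds be uniform among the strong peers. If the weak peers play EDF, then, whatever the strong peers choose, the expected fraction of weak peers that play $c$ is at most $\mu e^{\mu+1}/H+M^{-b}$.*

*(b) Let seeds be uniform among the strong peers or among all peers. There is a profile under which each peer misses $c$ with probability at most $M^{-b}$.*

*(c) For every $\theta>1$ there are integers $J,K$ and a constant $\mu_2$, depending only on $\theta$, with the following property. Let $\mu\ge\mu_2$, $ar\ge K\mu$ and $\ln H\ge\theta\mu$, and let seeds be uniform among all peers. There is a profile under which, whenever $J$ divides $c$, all weak peers miss $c$ with probability at least $\pi_2-M^{-b}$.*

Throughout the proof, take $\mu_1\ge\mu_*$ and put
$$
\ell=\mu^{-1}\ln M,\qquad\alpha=\mu+1,\qquad D=\lceil8(ar)^{-1}\ln(\pi_2M)\rceil .
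$$

### 4.1 Greedy weak peers

*Proof of (a).* Put $\rho=\mu ae^{\alpha}\le\mu e^{\mu+1}/H$. We may assume $\rho\le1$. Let $\zeta$ be the first time at which either

- a strong peer lacks a live chunk of age at least $D$, or
- a weak peer holds a chunk of age less than $D+1$.

Before $\zeta$, strong peers gain nothing from weak peers, and they exchange only chunks of age less than $D$. They therefore follow a profile on their own homogeneous network, with buffer length $D$ and a full start. Continue that profile arbitrarily after $\zeta$. By Corollary 1 and a union bound, the first alternative causes $\zeta\le2M^b$ with probability $o(M^{-b})$, provided $b$ is small.

Suppose a weak peer contacts a strong peer at a time up to $\zeta$. The chunk with age in $[D,D+1)$ is on offer, so EDF selects a chunk $c$ of age at least $D$. It follows that $c-1$ has expired or is already held by the weak peer.

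For $t<c+n$, let $w_c(t)$ be the expected fraction of weak peers that have received $c$ by time $\min(t,\zeta)$. Set $w_c(t)=1$ for $t\ge c+n$. Counting downloads from weak and strong peers separately gives, while $c$ is live,
$$
w_c'\le\mu w_c+\mu a\,w_{c-1}. \tag{6}
$$
We claim that $w_c(t)\le e^{\alpha(t-c-n)}$ for all $t\ge0$. This holds after expiry, and hence for $c\le-n$. For $t<c+n$, induction on $c$ and (6) give
$$
w_c(t)\le\mu a\int_{-\infty}^te^{\mu(t-s)}e^{\alpha(s-c+1-n)}\,ds=\rho\,e^{\alpha(t-c-n)}, \tag{7}
$$
which proves the claim.

Since $n-D-1\ge2\ell-2$, we get $w_c(c+D+1)=O(M^{-2})$. Summing over peers and chunks, the second alternative causes $\zeta\le2M^b$ with probability $O(M^{b-1})$. Thus $\mathrm P(\zeta\le2M^b)\le M^{-b}$ for small $b$. Letting $t\uparrow c+n$ in (7) finishes the proof. ∎

### 4.2 A successful profile

Suppose a *virtual* swarm is run on a subset of the contacts. The real peers *shadow* it as follows. At each contact, a peer takes the chunk taken by its virtual copy if that is possible, and otherwise takes any available chunk.

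Assume that a chunk is really live throughout its virtual life, and that its virtual seed really holds it at its virtual birth. By induction over the contacts, every virtual holder of the chunk is then a real holder.

*Proof of (b).* Since $a\le1/2$, every $q_v$ is at least $1/(2M)$. Thin each contact process independently to rate $\mu/(2M)$. This gives a homogeneous network of rate $\mu/2$. On it, run virtual LDF with the real seeds, a full start and buffer length $\lceil4\ell\rceil\le n$. Result 2 applies with $\theta=1/4$ and $C=2$ when $\mu_1$ is large. Shadowing this swarm proves the claim. ∎

### 4.3 The uniform server

*Proof of (c).* Choose $\delta>0$ with $(1-4\delta)\theta>1$. Put $J=\lceil1/\delta\rceil$ and $K=\lceil20/\delta\rceil$. Then $2D\le\delta\ell$ for large $M$. Since $a\le e^{-\theta\mu}$ and $\theta>J/(J-1)$, we can choose $\mu_2\ge2/\delta$ so that, for $\mu\ge\mu_2$,
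$$
\mu ae^{\alpha J/(J-1)}\le\tfrac12,\qquad \nu:=(1-4\delta)\theta-\frac{2+\ln\mu}{\mu}>1. \tag{8}
$$
Below, an event is *negligible* if its probability is $o(M^{-b})$ for all sufficiently small $b$.

*The strong peers.* Give each chunk $c\ge1$ a virtual seed among the strong peers, as follows.

- If the real seed is strong, use it.
- If the real seed is weak, use the first strong peer that contacts it during $(c,c+D)$. That peer takes $c$ if it lacks it.
- There are two exceptions to the second rule: no such contact occurs, or the weak seed also seeded one of the preceding $D$ chunks. In these cases, draw the virtual seed uniformly afresh.

An exception has probability at most $e^{-\mu aD}+D/M$ per chunk. An exception by time $2M^b$ is therefore negligible.

The virtual seeds are independent and uniform. To see this, condition on which real seeds are weak and on their identities. The strong seeds remain independent and uniform. The other virtual seeds come from fresh draws or from disjoint parts of the contact process, and are uniform by symmetry. None of them depends on the contacts among strong peers.

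On those contacts, run virtual LDF with buffer length $D$ and a full start at time $D$, with chunk $c$ born at time $c+D$. Let the strong peers shadow it, and let them make all remaining choices arbitrarily. By Corollary 1, outside a negligible event, every strong peer holds all live chunks of age at least $2D$ throughout $[0,2M^b]$.

*The weak peers.* Call $c$ a *base chunk* if $J\nmid c$. A weak peer takes the oldest base chunk on offer. If there is none, it takes the oldest chunk on offer.

Let $\zeta$ be the first time at which a strong peer lacks a live chunk of age at least $2D$, or a weak peer holds all live base chunks of age at least $2D$. Up to $\zeta$, only base chunks pass from strong to weak peers. A multiple of $J$ has a strong seed with probability $\pi_2$, and then reaches no weak peer before $\zeta$. It therefore suffices to show that $\zeta\le2M^b$ is negligible.

Define $w_c$ as in part (a), using the new $\zeta$. For base chunks, (6) holds with $c-1$ replaced by the preceding base chunk. Put
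$$
\varphi(c)=c+\frac{c\bmod J}{J-1},\qquad y_c(t)=\frac2M\,e^{\alpha(t+1-\varphi(c))}.
$$
We have $\varphi(c)\le c+1$, and $\varphi$ increases by $J/(J-1)$ from one base chunk to the next. After expiry, $y_c\ge1$. While $c$ is live, induction and (8) give
$$
w_c(t)\le M^{-1}e^{\mu(t-c)}+\mu ae^{\alpha J/(J-1)}y_c(t)\le y_c(t),
$$
where the first term accounts for the seed.

Put $A=(1-\delta)\ell$. Since $\mu\ge2/\delta$, we have $w_c(c+A)=O(M^{-\delta/2})$. By Markov's inequality, outside a negligible event, each base chunk $c\le2M^b$ reaches at most a fraction $a/\ell$ of the weak peers by time $\min(c+A,\zeta)$.

Call a peer a *carrier* if it is strong or holds a base chunk of age at most $A$. At most $\ell$ chunks have such an age. Hence the carriers have mass at most $2a$ up to time $\min(\zeta,2M^b)$.

Fix a weak peer and an integer $j\in[0,2M^b]$. Count its contacts with carriers during $[j,j+\ell]$, at times when the carriers have mass at most $2a$. Apply (1) with $f=\ln(1/(\mu a))$ on these contacts. The count reaches $(1-4\delta)\ell$ with probability at most
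$$
\exp\big(2\ell-(1-4\delta)\ell(\theta\mu-\ln\mu)\big)\le M^{-\nu}.
$$
As $\nu>1$, the union of these events over all peers and all $j$ is negligible. So is the event that some peer is a seed twice by time $2M^b$.

Finally, suppose a weak peer holds all live base chunks of age at least $2D$ at time $\zeta\le2M^b$. At least $(1-3\delta)\ell$ of them have age at most $A$. It received these during the last $A$ units of time, and all but at most one came from carriers. This is one of the events just excluded. ∎

**Interpretation of Result 3.** Taking $a=K\mu/r$ gives $\lambda\le(K+1)\mu$ and $1/(2a)\le H\le1/a$, so $H$ can be tuned through $r$. The buffer length $\lceil C\lambda^{-1}\ln M\rceil$ lies in the range of Result 3 for every $C\ge10(K+1)$. Thus, for each $\theta>1$, the conclusion of Result 2 fails for all large $C$ and $\mu$.

The mechanism also explains the location of the threshold. Strong peers that are far ahead hand greedy weak peers essentially one chunk at a time. That chunk needs about $\mu^{-1}\ln H$ units of time to grow from mass $1/H$ to a majority. If this exceeds the playback time of one chunk, the weak peers cannot catch up.

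## 5 Game theoretic argument

Following [1], let a peer's utility be its probability of playback, evaluated here after the warm-up. Under the hypotheses of Result 2, all utilities are at least $1-M^{-b}$ under all profiles. Every profile is therefore an $M^{-b}$-approximate Nash equilibrium. No coalition can push another peer's utility below this level through its choice of chunks. By Result 1, the price of selfish scheduling, measured in buffer length, is at most $C+o(1)$.

Result 3(a) and (b) describe the opposite situation. When $H$ is much larger than $\mu e^\mu$, the server feeds the strong peers and the start is late, SchedMix gives the weak peers an average utility near zero. Another profile gives every peer a utility near one in the same system.

## 6 Related Work

The closest work is [1]. Degree-proportional clocks, peer-dependent strategies, the two-degree system and the scheduling game all come from there. Its analysis extends the recursion of Zhou, Chiu and Lui [3]. Ying, Srikant and Shakkottai [4] used that recursion to derive buffer bounds for LDF, EDF and an order-optimal hybrid. These calculations treat buffer positions as independent. Zhao, Lui and Chiu [5] retain whole buffer states in a population model and use it to search for optimal policies.

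Bonald et al. [6] and Sanghavi, Hajek and Massoulié [7] prove near-optimal dissemination times for particular protocols. Gopalan and Stolyar [8] study the stability of the oldest-useful and random-useful disciplines. They conjecture that, in symmetric networks, both have delay within a constant factor of that of a freely spreading packet. Result 2 makes a comparison of this kind for all profiles at once. It requires high contact rates and uses deadlines, so it does not settle their conjecture.

Insensitivity to chunk selection is known for *stability* in some models, including the file-sharing swarm of Hajek and Zhu [9] and tree networks [8]. The level peers of Section 3 resemble the "one club" of [9]. We know of no earlier logarithmic buffer bound that is uniform over adaptive chunk selection.

Mathieu [10] shows that heterogeneity can make even the best schedule slow in an overprovisioned system. Result 3 describes a different effect, since a good schedule exists there. The growth rate $\lambda$ is the usual one for degree-based epidemics [11].

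## 7 Discussion

Within this model, the conclusions of both [1] and [2] have a range of validity. At fixed heterogeneity, enough bandwidth makes every profile nearly optimal. At any fixed large bandwidth, enough heterogeneity can make scheduling decisive. The boundary is $\mu=(1+o(1))\ln H$.

The constant $\mu_0$ produced by the proof is large, and nothing is claimed for contact rates close to the playback rate. Fixed sparse overlays and servers that stay with one peer are not covered. Result 2 concerns buffers of logarithmic length. Result 3 concerns a late start and a polynomial time horizon, and makes no claim about the stationary regime. The width of the transition around $\mu=\ln H$ remains open.

## Appendix

The hypotheses and notation are those of Section 3. In particular, $n=\Theta(\ln M)$.

### A.1 Concentration

Put $z=(\ln M)^5/M$, and call $\sum_{u,v}r_uq_vf$ the *drift* of $f$. On a fixed time window of length $O(\ln M)$, each of the following fails with probability at most $2\exp(-\ln^3M)$.

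- **(C1)** If $0\le f\le\max_vq_v$, then on every initial part of the window, the sum of $f$ is at most twice its integrated drift plus $z/2$.
- **(C2)** If $|f|=O(\ln^{-5}M)$ and the drift of $|f|$ is $O(1)$, then on every subinterval, the sum of $f$ is within $1/4$ of its integrated drift.

For (C1), apply (1) to $f/\max_vq_v$ with $x=\ln^3M$, and use $e^y-1\le2y$ on $[0,1]$.

For (C2), apply (1) to $\pm16f\ln^3M$ with the same $x$, and use $e^y-1\le y+y^2$ for $|y|\le1$. The quadratic term integrates to $O(\ln^2M)$. The error on initial parts is thus at most $1/8$, and subtraction gives the claim.

### A.2 Proof of Lemma 1

At most $R=(L+3)n$ chunks are live during $I$. Let $f=q_u$ on useful contacts and $f=0$ otherwise. Its sum over $I$ is at most $R$.

A peer that is behind finds useful partners of mass at least $1/2$, so the drift of $f$ is at least $g/2$. A peer that is ahead is useful to peers of mass at least $1/2$, so the drift is also at least $\mu m/2$. By (C2), whp
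$$
\int_Ig\le3R,\qquad\int_I\mu m\le3R. \tag{9}
$$

Next let $f=\ln(1+q_u/m)$ when $m\ge\eta$, $u$ is level and $v$ is ahead, and $f=0$ otherwise. When $m\ge\eta$, its drift is
$$
\sum_{u\text{ level}}q_ur_u-O(1/M)\ge\mu-\mu m-g-O(1/M).
$$
At such a contact, $u$ must take a pending chunk. Hence $\ln\max(m,\eta)$ increases by $f$, unless that chunk thereby becomes common. This logarithm lies in $[\ln\eta,0]$, and it decreases only when a chunk ceases to be pending. The sum of $f$ over $(s,t]$ is therefore at most $(N(s,t)+1)\ln(e/\eta)$. By (C2) and (9),
$$
\mu\,\big|\{m>\eta\}\cap[s,t]\big|\le(N(s,t)+1)\ln(e/\eta)+6R+1 .
$$

Now $\ln(e/\eta)\le\theta\mu+\ln(e/\varepsilon^2)$ and $N(s,t)\le R$. By (9), the times with $g>\varepsilon\mu$ have measure at most $3R/(\varepsilon\mu)$. The time in $[s,t]$ that is not calm is thus at most
$$
\theta N(s,t)+1+\frac{(R+1)\ln(e/\varepsilon^2)+6R+1+3R/\varepsilon}{\mu}.
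$$
If $\mu_0$ is large in terms of $L$ and $\varepsilon$, the fraction is at most $\varepsilon n/2$. For large $M$ we also have $1\le\varepsilon n/2$. ∎

### A.3 Growth of a chunk

Fix a chunk $d\ge1$. For each chunk $j$ with $|j-d|<n$, let $t_j$ be the supremum of the calm times at which $j$ is pending, rounded down to a multiple of $1/M$. Put $t_j=j$ if there is no such time. For $t\in[d,d+n)$, let
$$
S(t)=\{j:j\le t<t_j\},
$$
and let $W(t)$ be the set of peers holding a chunk of $S(t)$.

Each chunk of $S(t)$ is pending at some later calm time. At the earliest of these times, all of them are pending. Consequently,
$$
S(t)\subset U(t),\qquad q(W(t))\le\eta. \tag{10}
$$
Moreover, $S(t)=U(t)$ at all calm times outside a set of measure $2n/M$, which comes from the rounding.

Call a holder of $d$ *pure* if it holds no other chunk of $S(t)$. Let $Z(t)$ be the mass of the pure holders, and put $F(t)=\ln\max(Z(t),z)$.

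**Lemma 3.** *Whp, for all $d\le s\le t<T_d$,*
$$
F(t)-F(s)\ge(1-2\varepsilon)\lambda\,\big|\{x\in[s,t]:x\text{ calm},\ Z(x)\ge z\}\big|-\varepsilon^2\lambda(t-s)-1, \tag{11}
$$
$$
P_d(t)\le Z(t)+z+4\varepsilon^2\lambda\int_d^tP_d . \tag{12}
$$

*Proof.* The times $t_j$ depend on the future, so we first replace them by deterministic values. There are at most $(nM+1)^{2n}=\exp(O(\ln^2M))$ choices. For each choice, $S$, $W$ and $Z$ are adapted. Define $f$ on two disjoint kinds of contact, and set $f=0$ elsewhere.

- A contact is *forced* if the state is calm, $d\in S=U$, $Z\ge z$, $u$ is level and $v$ is pure. Put $f=\ln(1+q_u/Z)$.
- A contact is *risky* if $q(W)\le\eta$, $u$ is pure and $v\in W$. Put $f=\ln\max(Z-q_u,z)-\ln\max(Z,z)$.

Then $|f|=O(\ln^{-5}M)$. The following two drift estimates hold up to factors $1+O(\ln^{-5}M)$. When the conditions on the state are met, forced contacts contribute $\sum_{u\text{ level}}q_ur_u$, which lies in $[(1-2\varepsilon)\lambda,\lambda]$ by (2). Risky contacts contribute at most $r^*\eta=\varepsilon^2\lambda$ in absolute value. Thus (C2) applies to $f$.

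Also put $\tilde f=q_u$ on risky contacts, and on contacts at which $q(W)\le\eta$, $u\in W$ and $v$ holds $d$. Set $\tilde f=0$ elsewhere. Its drift is at most $2\varepsilon^2\lambda P_d$, and (C1) applies to it.

By a union bound, whp both estimates hold for all choices of the $t_j$. They then hold for the true values, for which (10) is valid.

At a forced contact, $B_v\setminus B_u=\{d\}$, so $u$ becomes a pure holder. A holder can lose purity only at a risky contact or by receiving a chunk from the server. The server's deliveries involve total mass $O(n/M)$ and lower $F$ by $o(1)$ in all. Hence $F(t)-F(s)$ is at least the sum of $f$ minus $o(1)$, which gives (11).

Likewise, $P_d-Z$ increases only at contacts counted by $\tilde f$, by at most $\tilde f$, or through the server. This gives (12). ∎

Call a calm time $\tau$ *regular* if every interval of length at most $n$ with endpoint $\tau$ is calm for at least a fraction $\varepsilon$ of its length. Put $\xi=\varepsilon\lambda/2$. Call $d$ *steep* at $\tau\in[d,d+n)$ if
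$$
P_d(t)\le\max\{11\eta e^{-\xi(\tau-t)},\,M^{-1/2}\}\qquad\text{for all }t\in[d,\tau).
$$
Steepness is predictable, although regularity is not. A chunk that stops being steep never becomes steep again.

**Lemma 4.** *On the event of Lemma 3, and for large $M$, chunk $d$ is steep at every regular time at which it is pending.*

*Proof.* Let $\tau$ be such a time, so that $Z(\tau)\le m(\tau)\le\eta$. Suppose $s\le\tau$ and $Z(s)>M^{-2/3}$. Since $\varepsilon^2C\le1/30$, inequality (11) shows that $Z>z$ throughout $[s,\tau]$. Apply (11) again, now using regularity and $(1-2\varepsilon)\varepsilon-\varepsilon^2\ge\varepsilon/2$. This gives $Z(s)\le e\eta e^{-\xi(\tau-s)}$. Hence, for every $s\in[d,\tau]$,
$$
Z(s)\le e\eta e^{-\xi(\tau-s)}+M^{-2/3}.
$$
Insert this into (12). Since $4\varepsilon^2\lambda\le\xi/2$, Grönwall's inequality gives
$$
P_d(t)\le2e\eta e^{-\xi(\tau-t)}+2M^{-2/3}e^{4\varepsilon^2\lambda n}.
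$$
The last term is $O(M^{-8/15})$, hence at most $M^{-1/2}/2$. If $P_d(t)>M^{-1/2}$, it follows that $P_d(t)\le4e\eta e^{-\xi(\tau-t)}$. Finally, $4e<11$. ∎

### A.4 Proof of Lemma 2

Call $d\ge1$ a *rival* if $0<|d-c|<n$. By the hypothesis on $c$, every other chunk that is pending during $[c,c+n)$ is a rival. Whp, Lemmas 3 and 4 hold for $c$ and all rivals. Call the first $\Gamma=\lceil\ln^6M\rceil$ holders of $c$ its *founders*.

**Step 1: founders rarely hold steep rivals.** Suppose peer $u$ receives a rival $d$ at time $t$. Put $p=P_d(t-)$, with $p=0$ for a delivery by the server.

- If $p\le M^{-1/2}$, say that $u$ has an *accident*.
- If $p>M^{-1/2}$ and $d$ is steep at $t$, *charge* $u$ the amount $\frac12\ln(11\eta/p)\ge0$.

In the second case, $d$ can remain steep for at most $2/\xi$ times the charge. In the remaining case, $d$ is never steep again.

Apply (1) to the contacts made by $u$, with $f$ the largest charge that the contact could produce. The integral in (1) is at most
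$$
r^*\sum_{d}\int\sqrt{11\eta P_d(t)}\;\mathbf 1\{d\text{ steep at }t,\ P_d(t)>M^{-1/2}\}\,dt .
$$
If $\tau_d$ is the supremum of the times at which $d$ is steep, the integrand is at most $11\eta e^{-\xi(\tau_d-t)/2}$ for $t<\tau_d$ and vanishes afterwards. The expression is therefore at most $2n\cdot22r^*\eta/\xi=88\varepsilon n$. So the total charge exceeds $7n$ with probability at most $e^{-n}$. The expected number of accidents is at most $2n(nr^*M^{-1/2}+\kappa/M)$.

Call $u$ *unlucky* in a period if it has an accident or is charged more than $7n$ in that period. Over all time, this has probability at most $\omega=e^{-n}+M^{-1/3}$. The same bound holds for the period after any stopping time, conditionally on the past. The expected number of founders that are unlucky after receiving $c$ is thus at most $\Gamma\omega$.

While $c$ has fewer than $\Gamma$ holders, each peer downloads it at rate $O(\Gamma/M)$, whatever the profile does. The expected number of founders that were unlucky before receiving $c$ is therefore at most
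$$
M\omega\big(\kappa/M+O(n\Gamma/M)\big)=O(n\Gamma\omega).
$$
So whp every founder has no accident and total charge at most $14n$. It then holds steep rivals for a total time of at most $28n/\xi$. This is at most $\varepsilon n$ if $\mu_0\ge56/\varepsilon^2$.

**Step 2: few calm times are irregular.** We use the covering argument behind the one-dimensional Hardy–Littlewood maximal inequality. Each calm, irregular time in $[c,c+n]$ lies in an open subinterval of $(c-n-1,c+2n+1)$ whose calm fraction is less than $\varepsilon$. Any compact set of such times is covered by finitely many of these intervals, with no point in more than two. These times therefore have measure at most $2\varepsilon(3n+2)\le7\varepsilon n$.

**Step 3: the chunk acquires many pure holders.** We may assume $\Phi(c,T_c)>128\varepsilon n$, since otherwise the lemma holds. Divide an initial part of $[c,T_c)$ into eight consecutive blocks, each containing calm time $16\varepsilon n$.

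Call a founder *free* at a regular time if $c$ is the only pending chunk it holds. By Lemma 4 and Steps 1 and 2, a founder that holds $c$ at the start of a block is free for at least $8\varepsilon n$ units of time in that block.

Count the contacts at calm times at which $u$ is level and $c$ is the only pending chunk held by $v$. Each creates a new holder of $c$. By (2), each such $v$ contributes rate $r_v\,q(\{u\text{ level}\})\ge\mu/2\ge1$. Apply (1) with $f=-1$ on these contacts and $x=\varepsilon n$. Whp, the count is at all times at least half its integrated rate minus $\varepsilon n$.

Consequently, if $j\ge1$ founders hold $c$ at the start of a block, then $c$ has at least $4\varepsilon nj-\varepsilon n\ge3\varepsilon nj$ holders at its end. Since $(3\varepsilon n)^7\ge\Gamma$ for large $M$, all $\Gamma$ founders hold $c$ after seven blocks.

By averaging, the eighth block contains a regular time $s$ at which at least $\Gamma/2$ founders are free. By (10), they are pure holders of $c$. With $Z$ and $F$ now referring to $c$, we have $Z(s)=\Omega(\ln^6M/M)$, and so $F(s)>\ln z+1$.

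**Step 4: growth to a majority.** We claim that $Z\ge z$ on $[s,T_c)$. Otherwise, let $t$ be the first time with $Z(t)<z$. Inequality (11) and the regularity of $s$ give $F(t)\ge F(s)-1>\ln z$, a contradiction.

Thus all calm times in $[s,T_c)$ count in (11). Since $\ln z\le F\le0$,
$$
(1-2\varepsilon)\lambda\,\Phi(s,T_c)\le\ln(1/z)+1+\varepsilon^2\lambda n\le\ln M+\varepsilon^2\lambda n .
$$
Using $\lambda^{-1}\ln M\le n$, we obtain $\Phi(s,T_c)\le\lambda^{-1}\ln M+5\varepsilon n$. Adding $\Phi(c,s)\le128\varepsilon n$ completes the proof. ∎
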